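# Tight approximability exponents for the Two-Stage Stochastic Knapsack problem with $t$-wise independent weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Two-Stage Knapsack problem with $n$ items whose random weights are given by $K$ scenarios. All lower bounds below assume $\mathcal P\ne\mathcal{NP}$. Kosuch excluded the approximation ratio $K^{-1/2+\epsilon}$, and known results on packing programs exclude $K^{-1+\epsilon}$ by means of correlated weights. We exclude $K^{-1+\epsilon}$ even when the weights are pairwise independent and identically distributed on three values, all items have the same rewards and penalty, and all numbers are polynomially bounded. We then determine the optimal exponent under $t$-wise independence for every fixed $t\ge2$, with numbers encoded in binary: the ratio $K^{-1/(t-1)}/(3t)$ can be achieved in polynomial time and $K^{-1/(t-1)+\epsilon}$ cannot. The algorithm reads only the marginal distributions and has ratio $1/(2K)$ under arbitrary dependence. Finally, for mutually independent weights given by their marginals in binary, we exclude the ratio $n^{-1+\epsilon}$, and we exclude every constant ratio even if each weight has at most five outcomes.

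*Keywords:* two-stage stochastic programming, stochastic knapsack problem, limited independence, non-approximability, approximation algorithms

## 1. Introduction

In the knapsack problem one looks for a most valuable set of items that fits a given capacity (see [2]). When the items have to be chosen before their weights are known, it is natural to allow a later correction. In the Two-Stage Knapsack problem (TSKP), a first set of items is chosen on the basis of the weight distribution. After the weights have been observed, chosen items may be removed against a penalty, and other items may be added for a reduced reward. The objective is the expected net reward.

Kosuch [1] began the study of the approximability of the TSKP. Her main theorem states that, for a distribution with $K$ scenarios and any $\epsilon>0$, there is no $K^{-1/2+\epsilon}$-approximation algorithm unless $\mathcal P=\mathcal{NP}$. The proof turns each constraint of a multiply-constrained knapsack problem into a scenario and makes removals prohibitively expensive.

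A stronger bound can be obtained along the same route. Dean, Goemans and Vondrák [3] showed, by a reduction from the stable set problem, that packing programs with $m$ constraints are hard to approximate within $m^{-1+\epsilon}$. Together with Zuckerman's theorem [4] and the reduction in [1], this excludes the ratio $K^{-1+\epsilon}$ for the TSKP. We regard this bound as known and take it as the benchmark. Stronger complexity assumptions can sharpen the factor $K^\epsilon$ (cf. [5]), which we do not pursue. The multiply-constrained knapsack problem itself can be approximated within $1/(m+1)$ [6]; see [7] for recent lower bounds.

These reductions store a graph in the correlations between pairs of weights. They say nothing about weights that are even pairwise independent. For mutually independent weights the route is closed altogether: every combination of outcomes occurs, so prohibitive penalties leave an ordinary knapsack constraint on the largest outcomes. For that case, [1] gives a $1/n$-approximation algorithm for $n$ items and no non-approximability result.

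We show that the strongest exponent persists under pairwise independence, and we determine how it changes with the degree of independence. The results are as follows.

| Weights | Ratio achieved | Ratio excluded unless $\mathcal P=\mathcal{NP}$ |
|---|---|---|
| arbitrary | $1/(2K)$ (Theorem 5.2) | $K^{-1+\epsilon}$ (from [1,3,4]) |
| pairwise independent, identically distributed, polynomially bounded numbers | $1/(2K)$ (Theorem 5.2) | $K^{-1+\epsilon}$ (Theorem 4.1) |
| $t$-wise independent, $t\ge2$ fixed | $K^{-1/(t-1)}/(3t)$ (Theorem 5.2) | $K^{-1/(t-1)+\epsilon}$ (Theorem 4.2) |
| mutually independent, given by marginals | $1/n$ ([1]) | $n^{-1+\epsilon}$ (Theorem 6.1) |

In particular, the exponent $1/2$ of [1] is exactly the threshold for 3-wise independent weights. The lower bounds in the last two rows use numbers of polynomial bit length but exponential magnitude, including exponentially small probabilities.

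For independent weights, the closest related work concerns the chance-constrained knapsack problem. Kleinberg, Rabani and Tardos [8] treat on-off items. The approximation scheme of Bhalgat, Goel and Khanna [9] relaxes both the capacity and the overflow probability. De [10] keeps the capacity and relaxes the overflow probability for several classes of distributions. Our lower bounds use the fact that the capacity of the TSKP cannot be exceeded.

Several of our tools are borrowed. Letting an almost full item conflict with light items is the idea of [3], and conflicts between partial assignments come from Feige et al. [11]. Graph powers and hyperplane designs are standard. The distribution of $t$-wise independent bits that we iterate in Lemma 3.4 is known from Benjamini, Gurel-Gurevich and Peled [12] and Berend et al. [13, Theorem 2.2]. Karloff and Mansour [14] showed that small probabilities can force large $t$-wise independent sample spaces, and Lemma 5.1 is an elementary statement of this kind. Requiring the capacity constraint only in expectation is a common relaxation (see, e.g., [15]).

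Section 2 defines the problem. Section 3 constructs two families of instances, from which Section 4 derives the non-approximability results. Section 5 gives the matching algorithm, and Section 6 treats mutually independent weights.

## 2. Mathematical Formulation

We use the model of [1]. There is a capacity $c>0$ and a set $[n]=\{1,\dots,n\}$ of items. Item $i$ has a first-stage reward $r_i$, a second-stage reward $\bar r_i$ and a removal penalty $d_i$, with $0<\bar r_i<r_i<d_i$. Its weight $\chi_i$ is a positive random variable with finitely many outcomes. A first-stage set $S\subseteq[n]$ has value

$$
F(S)=\sum_{i\in S}r_i+\mathbb E\left[\max\Big\{\sum_{i\in T\setminus S}\bar r_i-\sum_{i\in S\setminus T}d_i\ :\ T\subseteq[n],\ \sum_{i\in T}\chi_i\le c\Big\}\right],
$$

where $T$ is the final content of the knapsack. We write $OPT=\max_S F(S)$.

Except in Section 6, the input lists the $K$ outcomes of the vector $\chi$, called *scenarios*, with their positive probabilities. All numbers are rational and encoded in binary.

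**Definition 2.1.** *A $\rho$-approximation algorithm is a polynomial-time algorithm that returns a set $S$ with $F(S)\ge\rho\cdot OPT$.*

Our lower bounds thus apply even to algorithms that return only the first-stage set. Our algorithm also returns a second-stage rule that attains its guarantee.

**Definition 2.2.** *The weights are $t$-wise independent if any $t$ or fewer of them are mutually independent.*

### 2.1. Two basic facts

Call an instance *uniform* if $r_i=1$, $\bar r_i=\bar r$ and $d_i=d$ for all $i$. Let the random variable $R(S)$ be the least number of items whose removal makes $S$ fit. Every second-stage decision removes at least $R(S)$ items, and additions earn at most $n\bar r$. Hence a uniform instance satisfies

$$
|S|-d\,\mathbb E[R(S)]\ \le\ F(S)\ \le\ |S|-d\,\mathbb E[R(S)]+n\bar r. \tag{1}
$$

The second fact concerns graphs. Zuckerman [4] proved that, for every $\eta>0$, it is $\mathcal{NP}$-hard to approximate the maximum stable set of an $N$-vertex graph within $N^{-1+\eta}$. Let $G$ be a graph with vertex set $V$, $|V|=N$, and stability number $\alpha$. For a fixed integer $k$, put $n=N^k$. We write $i_a$ for the $a$-th coordinate of a tuple $i\in V^k$. A subset of $V^k$ is *compatible* if each of its $k$ coordinate projections is stable in $G$. The largest compatible set has size $\alpha^k$.

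**Lemma 2.3.** *Fix $k\ge1$, $\kappa>0$ and $\eta\in(0,1)$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds a compatible set of size at least $\kappa n^{-1+\eta}\alpha^k$ for every graph whose order $N$ is a sufficiently large prime.*

*Proof.* Given a graph of order $N_0$, add vertices adjacent to all other vertices until the order is a prime $N\le2N_0$. This preserves $\alpha$. The size of a set of tuples is at most the product of the sizes of its projections. So the largest projection of the computed set is a stable set of size at least $\kappa^{1/k}(2N_0)^{-1+\eta}\alpha$. For large $N_0$ this is at least $N_0^{-1+\eta/2}\alpha$. If the stable set contains a new vertex, it is a singleton and can be replaced by any original vertex. This contradicts [4]. □

## 3. Two families of TSKP instances

### 3.1. Identically distributed, pairwise independent weights

In the first family every item is light, medium or heavy, and a heavy item does not fit together with a medium one. Pairwise independence fixes the probability that $i$ is heavy and $j$ is medium. It does not fix whether these events coincide for different $j$. We make them coincide within a compatible set, so that one removal pays for all of them.

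**Proposition 3.1.** *Fix $k\ge2$. From a graph $G$ of prime order $N$ one can construct in polynomial time a uniform instance with item set $V^k$ such that:*

1. *the weights are pairwise independent and identically distributed on three values;*
2. *$K\le4kNn$, and all numbers are quotients of integers bounded by a polynomial in $n$;*
3. *from any $S$ with $F(S)\ge\rho\cdot OPT$ one can compute in polynomial time a compatible set of size at least $\rho\alpha^k/(12k)$.*

*Proof.* Identify $V$ with the field $\mathbb F_N$, and note that $n\ge N^2\ge4$. Let $c=n^2$. A *light* item weighs $1$, a *medium* item $n$, and a *heavy* item $n^2-n+1$. Each item will be medium with probability $q$ and heavy with probability $\mu$, where

$$
q=\frac1{4n},\qquad \mu=\frac q{n^4}.
$$

The penalty and the second-stage reward are

$$
d=\Big(1-\frac1{2k}\Big)\frac1{q\mu},\qquad \bar r=\frac1{8kn}.
$$

*Partitions.* For $w\in V$, let $\mathcal C_w$ be the partition of $V$ in which every neighbour of $w$ is a singleton class and all other vertices, including $w$, form one class. Put $e_w(u,v)=1$ if $u$ and $v$ lie in the same class of $\mathcal C_w$, and $e_w(u,v)=0$ otherwise. For distinct items $j,l$ and a coordinate $a$,

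$$
\sum_{i\notin\{j,l\}}e_{i_a}(j_a,l_a)=n\,g(j_a,l_a), \tag{2}
$$

where

$$
g(u,v)=\frac1n\Big(N^{k-1}\sum_{w\in V}e_w(u,v)-e_u(u,v)-e_v(u,v)\Big).
$$

The function $g$ is symmetric. By (2), its values lie in $[0,1]$.

*Balancing sets.* For each coordinate $a$ we define a family $\mathcal B_a$ of sets of items, with multipliers $\omega_a(B)$. It consists of:

- the set $\{j:j_a\in\{u,v\}\}$ for each unordered pair $u\ne v$, with multiplier $1-g(u,v)$;
- the hyperplane $\{j:j_a=u\}$ for each $u$, with multiplier $N+1-g(u,u)-\sum_{v\ne u}(1-g(u,v))$;
- every other affine hyperplane of $\mathbb F_N^k$, with multiplier $N$.

There are $N(n-1)/(N-1)\le2n$ affine hyperplanes, so $|\mathcal B_a|\le3n$. All multipliers lie in $[0,N+1]\subseteq[0,n]$.

Fix distinct items $j,l$. Adding $g(j_a,l_a)$ to the multipliers of the sets of the first two kinds that contain both items gives $1$ if $j_a\ne l_a$, and $N+1$ if $j_a=l_a$. Exactly $\lambda=(N^{k-1}-1)/(N-1)$ hyperplanes contain both items. Of these, $\lambda$ are of the third kind if $j_a\ne l_a$, and $\lambda-1$ otherwise. In both cases,

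$$
g(j_a,l_a)+\sum_{B\in\mathcal B_a:\ j,l\in B}\omega_a(B)=\Lambda,\qquad\text{where }\Lambda=1+N\lambda\le n. \tag{3}
$$

*Scenarios.* In the following list, items that are not mentioned are light.

- **(S1)** With probability $\mu^2$, all items are heavy.
- **(S2)** For each item $i$, coordinate $a$ and class $C\in\mathcal C_{i_a}$: with probability $q\mu/k$, item $i$ is heavy and every $j\ne i$ with $j_a\in C$ is medium.
- **(S3)** For each $a$ and $B\in\mathcal B_a$: with probability $nq\mu\,\omega_a(B)/k$, the items of $B$ are medium.
- **(S4)** With probability $q^2-nq\mu\Lambda$, all items are medium.
- **(S5)** For each item $i$ there is a scenario in which only $i$ is medium and one in which only $i$ is heavy. Their probabilities bring the total probabilities that $i$ is medium and heavy up to $q$ and $\mu$.
- **(S6)** With the remaining probability, all items are light.

We check that these probabilities are nonnegative. For (S4), we have $nq\mu\Lambda\le q^2/n^2$. The total probability of (S1)–(S4) is at most

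$$
\mu^2+nNq\mu+3n^3q\mu+q^2\le2q^2<q.
$$

In these scenarios a given item is heavy with probability at most $\mu^2+Nq\mu<\mu$. So (S5) is well defined. Its total probability is at most $n(q+\mu)\le1/2$, so (S6) is well defined too.

Let $j\ne l$. Both items are heavy only in (S1), with probability $\mu^2$. Item $j$ is heavy and $l$ is medium in exactly $k$ scenarios of (S2), with total probability $q\mu$. By (2) and (3), both are medium with probability $nq\mu\Lambda$ in (S2) and (S3) together, and hence with probability $q^2$ overall. The joint probabilities involving light items follow by subtraction from the marginals. This proves statement 1.

The list has at most $kNn+3kn+2n+3\le4kNn$ entries, and all probabilities are integer multiples of $\mu^2/k=1/(16kn^{10})$. Merging equal scenarios and deleting those of probability zero gives statement 2. We continue to use the unmerged list in the analysis.

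*Values.* A set without a heavy item fits, and so does a set whose items are one heavy item and light ones. A heavy and a medium item together weigh $c+1$. Removals are therefore needed only in (S1) and (S2). In scenario $(i,a,C)$ of (S2), we have $R(S)=1$ if $i\in S$ and some $j\in S\setminus\{i\}$ has $j_a\in C$. Otherwise $R(S)=0$.

For $i\in S$, let $b_i$ be the number of pairs $(a,C)$ for which such a $j$ exists. The expected penalty from (S1) is at most $nd\mu^2\le n^{-3}\le1/(8k)$. So (1) gives

$$
\left|F(S)-\sum_{i\in S}\Big(1-\Big(1-\frac1{2k}\Big)\frac{b_i}k\Big)\right|\le\frac1{8k}. \tag{4}
$$

The term of item $i$ equals $1/(2k)$ if $b_i=k$, and is nonpositive if $b_i\ge k+1$.

If $I$ is a maximum stable set and $S=I^k$, then $b_i\le k$ for all $i\in S$. Hence $OPT\ge\alpha^k/(2k)-1/(8k)\ge\alpha^k/(4k)$.

It remains to extract from any $S$ a compatible set of size at least $F(S)/3$. If $|S|\le2$, then $F(S)\le3$ and a single tuple suffices. Otherwise $b_i\ge k$ for all $i\in S$, since every coordinate contributes at least one class. Let $S'=\{i\in S:b_i=k\}$. By (4), $F(S)\le|S'|/(2k)+1/(8k)$.

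The set $S'$ is compatible. Indeed, suppose that $i,j\in S'$ and that $i_a$ is adjacent to $j_a$. Take a third item $l\in S$. Since $b_i=k$, the vertices $j_a$ and $l_a$ lie in the same class of $\mathcal C_{i_a}$, which forces $l_a=j_a$. By symmetry $l_a=i_a$, a contradiction. We return $S'$, or a single tuple if $S'$ is empty. This proves statement 3. □

### 3.2. Encoding conflicts in the marginal distributions

The first family relies on dependence among triples of weights. In the second, the hard problem is contained in the marginals, and any pairwise independent joint distribution will do.

Let $\sigma_1,\dots,\sigma_n$, with $n\ge2$, be a list of partial assignments $\sigma_i:D_i\to\{0,\dots,s-1\}$, where $D_i\subseteq[m]$. A set $S\subseteq[n]$ is *consistent* if any two of its assignments agree on their common variables. Let $z^*$ be the largest size of a consistent set.

For $0<\delta\le1/4$, let $Z_1,\dots,Z_n$ be pairwise independent *levels* in $\{0,\dots,2m\}$ with

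$$
\Pr[Z_i\ge f]=\delta^f\qquad(0\le f\le2m). \tag{5}
$$

Put $\gamma=\delta^{2m+1}$ and $c=n^{ms+1}$. For $v\in D_i$, put $\ell_i(v)=(v-1)s+\sigma_i(v)$, which lies in $\{0,\dots,ms-1\}$. The weights are

$$
\chi_i=\begin{cases}
n^{\ell_i(v)}&\text{if }Z_i=v\text{ for some }v\in D_i,\\
c+1-n^{\ell_i(v)+1}&\text{if }Z_i=2m+1-v\text{ for some }v\in D_i,\\
1&\text{otherwise.}
\end{cases} \tag{6}
$$

Thus $\chi_i$ has at most $2|D_i|+1$ outcomes, all in $[1,c]$. We call the outcomes in the second line *large*.

**Lemma 3.2.**

1. *If $\sigma_i$ and $\sigma_j$ disagree on a common variable, then $\Pr[\chi_i+\chi_j>c]\ge\gamma/2$.*
2. *If $S$ is consistent, then $\Pr[\sum_{i\in S}\chi_i>c]\le mn^2\delta\gamma$.*

*Proof.* For statement 1, suppose that $\sigma_i(v)<\sigma_j(v)$. The event $\{Z_i=2m+1-v,\ Z_j=v\}$ has probability at least $(1-\delta)^2\gamma\ge\gamma/2$. On this event,

$$
\chi_i+\chi_j=c+1-n^{\ell_i(v)+1}+n^{\ell_j(v)}\ge c+1.
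$$

For statement 2, we first show that $S$ fits whenever $Z_i+Z_j\le2m+1$ for all distinct $i,j\in S$. If no item of $S$ is large, the total weight is at most $n\cdot n^{ms-1}\le c$. Otherwise let $i\in S$ be large, with $Z_i=2m+1-v$. Every other $j\in S$ has $Z_j\le v\le m$. Its weight is therefore $1$, or $n^{\ell_j(u)}$ for some $u\le v$. If $u<v$, then $\ell_j(u)<\ell_i(v)$. If $u=v$, then $\ell_j(u)=\ell_i(v)$ by consistency. The total weight is thus at most

$$
c+1-n^{\ell_i(v)+1}+(n-1)n^{\ell_i(v)}\le c.
$$

For $i\ne j$, pairwise independence gives

$$
\Pr[Z_i+Z_j\ge2m+2]=\sum_{f=2}^{2m}\Pr[Z_i=f]\Pr[Z_j\ge2m+2-f]\le2m\delta\gamma.
$$

A union bound over fewer than $n^2/2$ pairs completes the proof. □

**Proposition 3.3.** *Let $\delta=1/(8mn^4)$, and consider the uniform instance with weights (6), $d=2n/\gamma$ and $\bar r=1/(4n)$. From any $S$ with $F(S)\ge\rho\cdot OPT$ one can compute in polynomial time a consistent set of size at least $\rho z^*/2$.*

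*Proof.* We use Lemma 3.2. If $S$ is inconsistent, then $d\,\mathbb E[R(S)]\ge d\gamma/2=n$. If $S$ is consistent, then $d\,\mathbb E[R(S)]\le dn\cdot mn^2\delta\gamma=1/4$. By (1),

$$
\big|F(S)-|S|\big|\le\tfrac14\ \text{ if $S$ is consistent},\qquad F(S)\le\tfrac14\ \text{ otherwise}. \tag{7}
$$

Hence $OPT\ge\frac34z^*$. Return $S$ if it is nonempty and consistent, and a singleton otherwise. By (7), the returned set has size at least $\frac45F(S)\ge\frac35\rho z^*$. □

The capacity, rewards, penalty and marginal distributions of this instance have bit length polynomial in $n$, $m$ and $s$.

We will mostly apply the construction to the *tuple list* of a graph $G$. Its variables are the $m=kN$ pairs $(a,w)\in[k]\times V$, and $s=2$. For $i\in V^k$ and each coordinate $a$, the assignment $\sigma_i$ gives the value $1$ to $(a,i_a)$ and the value $0$ to $(a,w)$ for every neighbour $w$ of $i_a$. Two assignments $\sigma_i,\sigma_j$ disagree exactly when $i_a$ and $j_a$ are adjacent for some $a$. So the consistent sets are the compatible sets, and $z^*=\alpha^k$.

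### 3.3. Realizing $t$-wise independent levels with few scenarios

**Lemma 3.4.** *Fix $t\ge2$. Let $n\ge t$ and let $\delta\le1/(4n)$ be a positive rational. There is a $t$-wise independent vector $Z\in\{0,\dots,2m\}^n$ that satisfies (5) and has at most $(3m)^tn^{t-1}$ outcomes. The outcomes and their probabilities can be listed in time polynomial in $n$, $m$ and the bit length of $\delta$.*

*Proof.* We start with the random subset $E\subseteq[n]$ of [12,13], and verify the properties that we need. It equals $[n]$ with probability $\delta^t$, and it equals each set of size $j\le t-1$ with probability

$$
\pi_j=\delta^j-\delta^t-\sum_{l=j+1}^{t-1}\binom{n-j}{l-j}\pi_l.
$$

No other set occurs. Downward induction on $j$ gives

$$
\delta^j\ \ge\ \pi_j\ \ge\ \delta^j\Big(1-\delta-\sum_{u\ge1}(n\delta)^u\Big)\ >\ 0.
$$

The equation for $j=0$ says that the probabilities sum to one. By construction, $\Pr[I\subseteq E]=\delta^{|I|}$ whenever $|I|\le t$.

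Now define a chain $[n]=E_0\supseteq E_1\supseteq\dots\supseteq E_{2m}$. If $E_{f-1}=[n]$, let $E_f$ be a fresh copy of $E$. Otherwise obtain $E_f$ by keeping each element of $E_{f-1}$ independently with probability $\delta$. Put $Z_i=\max\{f:i\in E_f\}$.

Under either rule, given the past, a set $J\subseteq E_{f-1}$ with $|J|\le t$ is contained in $E_f$ with probability $\delta^{|J|}$. So for $|I|\le t$ and $f_i\in\{0,\dots,2m\}$,

$$
\Pr[Z_i\ge f_i\text{ for all }i\in I]=\prod_{f=1}^{2m}\delta^{|\{i\in I:\,f_i\ge f\}|}=\prod_{i\in I}\delta^{f_i}.
$$

This proves (5) and $t$-wise independence.

Let $b$ be the last index with $E_b=[n]$. All levels equal $b$, except for larger levels on a set $J$ of at most $t-1$ items. The number of outcomes is therefore at most

$$
(2m+1)(2mn+1)^{t-1}\le(3m)^tn^{t-1}.
$$

An outcome $z$ with $b<2m$ has probability $\delta^{tb}\,\pi_{|J|}\prod_{i\in J}\big(\Pr[Z_i=z_i]/\delta^{b+1}\big)$. The outcome with $b=2m$ has probability $\delta^{2mt}$. These numbers can be computed in polynomial time. □

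## 4. Non-approximability results for the TSKP

**Theorem 4.1.** *Let $\epsilon>0$. Unless $\mathcal P=\mathcal{NP}$, the TSKP has no $K^{-1+\epsilon}$-approximation algorithm, even on instances with all of the following properties:*

- *the weights are pairwise independent and identically distributed on three values;*
- *all items have the same first-stage reward, second-stage reward and penalty;*
- *all numbers are quotients of integers bounded by a polynomial in $n$.*

*Proof.* We may assume $\epsilon<1$. Fix an integer $k\ge4/\epsilon$, and apply Proposition 3.1 to a graph of prime order $N\ge4k$. Then $K\le N^2n=n^{1+2/k}$, so

$$
K^{-1+\epsilon}\ge n^{-(1+2/k)(1-\epsilon)}\ge n^{-1+\epsilon/2}.
$$

A $K^{-1+\epsilon}$-approximation algorithm would therefore yield a compatible set of size at least $n^{-1+\epsilon/2}\alpha^k/(12k)$. By Lemma 2.3, this implies $\mathcal P=\mathcal{NP}$. □

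**Theorem 4.2.** *Fix an integer $t\ge2$ and let $\epsilon>0$. Unless $\mathcal P=\mathcal{NP}$, the TSKP with $t$-wise independent weights and binary-encoded numbers has no $K^{-1/(t-1)+\epsilon}$-approximation algorithm, even on uniform instances.*

*Proof.* We may assume $\epsilon<1/(t-1)$. Fix an integer $k\ge8/\epsilon$, and take a graph of prime order $N\ge\max\{3k,t\}$. Apply Proposition 3.3 to its tuple list, with the levels of Lemma 3.4. Each weight is a function of its own level, so the weights are $t$-wise independent. The instance can be written down in polynomial time.

Since $3m=3kN\le N^2=n^{2/k}$, we have

$$
K\le n^{t-1+2t/k}\le n^{(t-1)(1+4/k)}.
$$

Consequently,

$$
K^{-1/(t-1)+\epsilon}\ge n^{-(1+4/k)(1-(t-1)\epsilon)}\ge n^{-1+\epsilon-4/k}\ge n^{-1+\epsilon/2}.
$$

By Proposition 3.3, the supposed algorithm would yield a compatible set of size at least $\frac12n^{-1+\epsilon/2}\alpha^k$. Lemma 2.3 again implies $\mathcal P=\mathcal{NP}$. □

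The proofs use the objective only through (1), which remains true when additions are forbidden. Hence:

**Corollary 4.3.** *Theorems 4.1 and 4.2 also hold for the variant in which the second stage can only remove items.*

## 5. A matching approximation algorithm

The algorithm reserves a fixed part of the capacity for each selected item. The item ends up in the knapsack exactly when its weight does not exceed that part. For $y\in[0,1]$, define

$$
\phi_i(y)=\max\{\,r_i-d_i(1-y),\ \bar r_iy\,\}.
$$

The two terms are the expected net rewards of an item that ends up in the knapsack with probability $y$, according to whether or not it was chosen in the first stage. The function $\phi_i$ is convex and nondecreasing, and $\phi_i(0)=0$.

Let $W_i$ be the set of outcomes of $\chi_i$ that are at most $c$. For $\tau\in W_i$, put $u_i(\tau)=\phi_i(\Pr[\chi_i\le\tau])$. A *reservation* is a set $I$ of items with thresholds $\tau_i\in W_i$ such that $\sum_{i\in I}\tau_i\le c$.

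A reservation defines a solution of value $\sum_{i\in I}u_i(\tau_i)$. In the first stage, choose those $i\in I$ for which the first term attains the maximum in $u_i(\tau_i)$. In the second stage, take $T=\{i\in I:\chi_i\le\tau_i\}$, which always fits.

Finding a best reservation is a multiple-choice knapsack problem, and we use the classical rounding for it (see [2]). For $h\ge1$, let

$$
\begin{aligned}
LP(h)=\max\quad&\sum_i\sum_{\tau\in W_i}u_i(\tau)x_{i\tau}\\
\text{s.t.}\quad&\sum_i\sum_{\tau\in W_i}\tau x_{i\tau}\le hc,\\
&\sum_{\tau\in W_i}x_{i\tau}\le1\quad\forall\,i\in[n],\qquad x\ge0.
\end{aligned}
$$

Algorithm $\mathcal A_{res}$ computes an optimal vertex for $h=1$. The feasible region is a product of simplices cut by one half-space, so this vertex lies on a face of the product of dimension at most one. Hence at most one item has fractional variables, and the other items define a reservation. The algorithm returns the better of this reservation and the best reservation with a single item. If all $W_i$ are empty, it returns the empty reservation.

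Let $A$ be the value of the returned reservation. The fractional item contributes at most $A$, so $LP(1)\le2A$. Scaling gives $LP(h)\le h\,LP(1)$. Thus

$$
u_i(\tau)\le A\ \text{ for all $i$ and }\tau\in W_i,\qquad LP(h)\le2hA. \tag{8}
$$

Independence enters the analysis only through the next lemma.

**Lemma 5.1.** *Suppose that the weights are $t$-wise independent, $t\ge2$, and let $h=\lfloor(t-1)K^{1/(t-1)}\rfloor+1$. Then fewer than $h$ weights have an outcome of probability less than $1/h$.*

*Proof.* Note that $h\ge t$. Suppose that $h$ such weights exist, and let $H_1,\dots,H_h$ be the events that they take these outcomes. For each $J\subseteq[h]$ of size $t-1$, the event $\bigcap_{j\in J}H_j$ has positive probability. Conditioned on it, each of the other events still has probability less than $1/h$. By the union bound, there is a scenario in which exactly the events indexed by $J$ occur. Different sets $J$ give different scenarios. So

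$$
K\ge\binom h{t-1}\ge\Big(\frac h{t-1}\Big)^{t-1}>K,
$$

a contradiction. □

**Theorem 5.2.** *Algorithm $\mathcal A_{res}$ runs in polynomial time and uses the weight distribution only through its marginals. Its approximation ratio is at least*

1. *$\max\{1/n,\ 1/(2K)\}$ on every instance;*
2. *$p/2$ if every outcome of every weight has probability at least $p$;*
3. *$K^{-1/(t-1)}/(3t)$ if the weights are $t$-wise independent, $t\ge2$.*

*Proof.* Fix an optimal first-stage set and optimal second-stage decisions. Let $Y_i$ be the event that item $i$ ends up in the knapsack, and let $y_i=\Pr[Y_i]$. Then

$$
OPT\le\sum_i\phi_i(y_i),\qquad\sum_i\mathbb E[\chi_i\mathbf 1_{Y_i}]\le c. \tag{9}
$$

Items with $y_i=0$ contribute nothing to either sum, and we disregard them.

For statement 1, let $\tau_i^*$ be the largest value of $\chi_i$ on $Y_i$. Then $\tau_i^*\in W_i$ and

$$
\phi_i(y_i)\le u_i(\tau_i^*)\le A. \tag{10}
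$$

So $OPT\le nA$. Next, assign each item $i$ to a scenario in which it is packed with weight $\tau_i^*$. The items assigned to one scenario fit together, and hence $\sum_i\tau_i^*\le Kc$. It follows that $OPT\le LP(K)\le2KA$.

The other statements rest on the following claim.

**Claim 5.3.** *Let $h\ge1$, and let $I$ be a set of items all of whose outcomes have probability at least $1/h$. Then $\sum_{i\in I}\phi_i(y_i)\le LP(h)$.*

*Proof of the claim.* Fix $i\in I$ and list $W_i$ as $\tau_1<\tau_2<\cdots$. Put $P_e=\Pr[\chi_i\le\tau_e]$ and $P_0=\tau_0=0$. Since $0<y_i\le\Pr[\chi_i\le c]$, we can write

$$
y_i=(1-\theta)P_{b-1}+\theta P_b
$$

for some $b\ge1$ and $\theta\in(0,1]$. Set $x_{i\tau_b}=\theta$ and, if $b>1$, set $x_{i\tau_{b-1}}=1-\theta$. All other variables of item $i$ are zero. Convexity and $\phi_i(0)=0$ give

$$
\phi_i(y_i)\le\sum_\tau u_i(\tau)x_{i\tau}.
$$

The integral of $\chi_i$ over an event of probability $y_i$ is at least what is obtained by taking the smallest outcomes first. Therefore

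$$
\mathbb E[\chi_i\mathbf 1_{Y_i}]\ \ge\ \sum_{1\le e<b}\tau_e(P_e-P_{e-1})+\theta\tau_b(P_b-P_{b-1})\ \ge\ \frac{\tau_{b-1}+\theta\tau_b}h\ \ge\ \frac1h\sum_\tau\tau x_{i\tau}.
$$

Set the variables of the items outside $I$ to zero. By (9), $x$ is feasible for $LP(h)$. □

Statement 2 follows from (8), (9) and the claim with $h=1/p$.

For statement 3, take $h$ from Lemma 5.1, so that $h\le tK^{1/(t-1)}$. Fewer than $h$ items have an outcome of probability less than $1/h$. By (10), they contribute at most $hA$ to $\sum_i\phi_i(y_i)$. By the claim and (8), the remaining items contribute at most $2hA$. Thus $OPT\le3hA\le3tK^{1/(t-1)}A$. □

Theorem 5.2 shows that the exponents in Theorems 4.1 and 4.2 are best possible. The algorithm does not need to know $t$.

## 6. The special case of mutually independent weights

In this section the weights are mutually independent, and the input lists only their marginal distributions, in binary. The ratio $1/n$ is achieved by [1, Proposition 6.1] and also by $\mathcal A_{res}$. We show that its exponent is optimal, and that a bounded number of outcomes per weight does not lead to a constant ratio.

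For the second statement we use Label Cover. An instance is a bipartite multigraph together with an alphabet and, for each edge, a set of allowed pairs of labels. Its value is the largest fraction of edges satisfied by one labelling of the vertices. Dinur and Steurer [16, Corollary 1.4] proved that, for every constant $b>0$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $(\log M)^{-b}$ on instances of size $M$ with alphabet size at most $M$.

**Theorem 6.1.** *Assume $\mathcal P\ne\mathcal{NP}$, and consider uniform TSKP instances with mutually independent weights, given by their marginals in binary.*

1. *For every $\epsilon>0$ there is no $n^{-1+\epsilon}$-approximation algorithm, even if each weight has at most $n^\epsilon$ outcomes.*
2. *For every constant $b>0$ there is no $(\log n)^{-b}$-approximation algorithm, and no algorithm with a constant ratio, even if each weight has at most five outcomes.*

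*Proof.* We use Proposition 3.3 with mutually independent levels.

For statement 1, we may assume $\epsilon<1$. Fix an integer $k\ge2/\epsilon$, and take the tuple list of a graph of prime order $N\ge3k$. Each weight has at most $2kN+1\le N^2\le n^\epsilon$ outcomes. The supposed algorithm would yield a compatible set of size at least $\frac12n^{-1+\epsilon}\alpha^k$, contrary to Lemma 2.3.

For statement 2, take a Label Cover instance of size $M$ and use its vertices as variables. For each edge and each allowed pair of labels, list the assignment of that pair to the two endpoints. Then $m,s\le M$ and $n\le M^3$, and we may assume $n\ge2$. All domains have size two, so each weight has at most five outcomes.

A consistent set contains at most one assignment per edge, and it extends to a labelling that satisfies all these edges. Conversely, the edges satisfied by a labelling give a consistent set. So $z^*$ is the largest number of simultaneously satisfiable edges.

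On instances of value $1$, an algorithm with ratio $(\log n)^{-b}$ would therefore produce a labelling that satisfies a fraction at least $\frac12(3\log M)^{-b}$ of the edges. For large $M$, so would an algorithm with a constant ratio. This fraction exceeds $(\log M)^{-b-1}$ for large $M$, contrary to [16]. □

The penalties in these instances are very large. Section 5.1 of [1] considers penalties that are a fixed multiple of the first-stage rewards. The model allows outcomes that exceed the capacity, and with such outcomes this restriction does not help.

**Corollary 6.2.** *For every fixed rational $\beta>1$, Theorem 6.1 remains true under the restriction $d_i=\beta r_i$ for all $i$, if each weight is allowed one additional outcome, equal to $c+1$.*

*Proof.* We may assume $n\ge\beta$. Put $\kappa=(1-1/\beta)^2$, use (6) with $\delta=\kappa/(8mn^4)$, and let $\eta=\beta\kappa\gamma/(2n)<1$. Independently replace each weight by $c+1$ with probability $(1-\eta)/\beta$. Set $r_i=1$, $d_i=\beta$ and $\bar r_i=\eta/(4n)$.

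A first-stage item of weight $c+1$ must be removed. Subtracting the expected cost of this leaves a reward of $\eta$ per first-stage item. Two given weights both escape replacement with probability at least $\kappa$. By Lemma 3.2, the further removals have expected cost at least $\beta\kappa\gamma/2=n\eta$ for an inconsistent set, and at most $\beta mn^3\delta\gamma=\eta/4$ for a consistent set. So $F/\eta$ satisfies (7), and the rest of the argument is unchanged. □

## 7. Conclusion

Assuming $\mathcal P\ne\mathcal{NP}$, we have determined the optimal approximation exponent of the TSKP in terms of the number of scenarios for every fixed degree of independence. It is $1$ for arbitrary weights and $1/(t-1)$ for $t$-wise independent weights. Pairwise independence therefore does not improve the exponent, even for identically distributed items and polynomially bounded numbers. For mutually independent weights given by their marginals, the optimal exponent in terms of the number of items is $1$. A single algorithm attains all these exponents.

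For $t\ge3$ and for mutual independence, our lower bounds rely on binary encoding. We do not know the optimal exponents in these cases when all numbers are polynomially bounded. We also leave open the case of independent weights with fewer than five outcomes, which includes the on-off items proposed for study in [1].
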